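# Error-Correcting Annealing for Energy-Based Sampling: Training Data Do Not Move the Hardness Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural sampler must be trained from an energy function, whereas an ordinary generative model is trained on samples of its target. We prove that, for a broad class of random energies on $n$ spins, the two problems become exponentially hard at the same point. Suppose that an algorithm with $e^s$ exact samples and time $e^s$ fits each higher-temperature Gibbs measure by a diffusion, autoregressive or other likelihood-based model. The fit may be as poor as total variation distance $1-e^{-s}$. *Error-Correcting Annealing* (ECA) uses this learner as a black box, with no target samples, and reaches total variation error $e^{-2s}$ in time $\exp\{O(s^{1/3}n^{2/3}\log(2n/s))\}$.

ECA raises the temperature by adding noise to the instance and mixes models trained on many noisy copies. Reverse hypercontractivity shows that the mixture recovers the states that single models miss, so the error is reset at every stage. The result covers symmetric planted inference problems at every signal strength. Below the condensation transition it also covers Ising spin glasses, balanced Potts and Max-Cut models, and symmetric random constraint satisfaction problems. If sampling such a model is exponentially hard, then at some higher temperature even exponentially many perfect samples leave an extensive excess loss.

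## 1 Introduction

A common way to sample from $\pi(x)\propto\pi_{\rm ref}(x)e^{-E(x)}$ is to let a generative model produce its own training data. One samples from the current model, reweights toward a lower temperature, refits, and repeats. The hope is that any family of distributions that can be learned from data can in this way be learned from its energy.

Iterative Exact Discrete Guidance (IEDG; Qian et al., 2026) makes the difficulty explicit. Its stage errors satisfy $e_k\le\zeta_k+\Lambda_ke_{k-1}$, where $\zeta_k$ is a local error. The terminal bound multiplies $\zeta_j$ by $\exp\{D_\infty(\pi\Vert\pi_j)\}$, which is typically exponential in the dimension. As its authors point out, overlap between consecutive stages does not protect rare phases. There is also a circularity. A learner that succeeds on true samples need not succeed on the flawed samples of the previous stage.

We ask whether learnability from true samples is enough by itself. For random energies we show that it is, up to a subexponential factor. The learner may lose almost all of the target's mass, and it may be arbitrarily inaccurate on any other training distribution. We assume no mixing, correlation decay or absence of shattering.

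The idea is to anneal the instance together with the temperature. Adding noise to the couplings gives a hotter problem that still gives substantial weight to a typical state of the colder one. A trained model may miss that state, but whether it does so depends on the noise. Among subexponentially many noisy copies, some model covers it. Resampling from the mixture then gives training data that the next learner can hardly distinguish from exact samples.

**Contributions.**

- We reduce data-free sampling to very weak learning from exact samples (Theorem 1). A polynomial-time learner gives a sampler with running time $\exp\{\widetilde O(n^{2/3})\}$.
- We deduce that subexponential training with data and without data have the same threshold (Corollary 1). Exponential hardness of sampling therefore implies exponential hardness of generative modeling for the same random ensemble (Corollary 2).
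- For log-linear autoregressive models, the mere existence of a good fit at each temperature gives a subexponential sampler (Corollary 3).
- For accurate polynomial-time learners whose generators have no likelihood, we give a second reduction. It runs in time $\exp\{O(n\log\log n/\log n)\}$ and needs no symmetry (Theorem 2).

## 2 Related Work

**Self-trained samplers.** Sequential tempering (McNaughton et al., 2020), proximal samplers (Guo et al., 2026), IEDG and corrected self-training (Nguyen et al., 2026) all move along a path of targets for one fixed energy. Ciarella et al. (2023) observed that learned proposals fail on hard random coloring instances. Ghio et al. (2024) used statistical physics methods to locate barriers for particular generative schemes. Our reduction does not depend on the architecture or the training method.

**Hardness of learning to sample.** The closest result is that of Risteski and Vuong (2026). They embed signature schemes into specially constructed Ising models, and show that these are hard to learn to sample even given both samples and parameters. We treat the standard random ensembles, and the only hardness assumption needed is that sampling the same ensemble is hard. The two results are formally incomparable. We know of no earlier reduction of this kind for these ensembles.

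**Planting and bootstrapping.** Paths that reveal an instance gradually appear in data tempering (Chopin, 2002) and in edge-insertion samplers (Efthymiou, 2016; Galanis and Zhang, 2026). The latter rely on correlation decay. The transfer between planted and unplanted instances follows Achlioptas and Coja-Oghlan (2008).

Alternating a learner with a self-correction step is an idea from complexity theory (Impagliazzo and Wigderson, 2001; Fortnow and Klivans, 2009), where the correction is algebraic. Ours uses reverse hypercontractivity (Borell, 1982; Mossel et al., 2013), in the spirit of Liu et al. (2020). Nagda and Raghavendra (2025) amplify hardness of planted clique by perturbing the instance. The tower of accuracies in Theorem 2 resembles the tower of time bounds in Hirahara (2021).

## 3 Preliminaries

### 3.1 Random discrete energies

Let $\mathcal X$ be finite and let $\pi_{\rm ref}$ be uniform on $\mathcal X$. An instance $y$ has a *null law* $Q$. At *level* $t\in[0,1]$ it defines

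$$
\pi_t^y(x)=\frac{\pi_{\rm ref}(x)W_t(x,y)}{Z_t(y)},\qquad Z_t(y)=\sum_x\pi_{\rm ref}(x)W_t(x,y).
$$

We consider two kinds of weights, described by parameters $B\ge1$ and $V$.

**Factor energies.** Here $y=(y_1,\dots,y_M)$, $Q=\bigotimes_jQ_j$, and

$$
W_t(x,y)=\prod_{j=1}^M\bigl(1-t+t\,w_j(x,y_j)\bigr).
$$

For every $x$ we require $0\le w_j\le B$, $\ \mathbb E_{Q_j}w_j(x,\cdot)=1$, and $\sum_j\operatorname{Var}_{Q_j}w_j(x,\cdot)\le V$.

**Gaussian energies.** Here $Q$ is a standard Gaussian law, $B=1$, and

$$
W_t(x,y)=\exp\{t\langle h(x),y\rangle-t^2\|h(x)\|^2/2\},\qquad\|h(x)\|^2\le V.
$$

The target is $\pi_1^y$, and $\pi_0^y=\pi_{\rm ref}$. If $Z_1(y)=0$, define $\pi_1^y$ arbitrarily. In the examples of Section 6, $B=O(1)$, $V=O(n)$, and decreasing $t$ raises the temperature.

In both cases $P_t^x:=W_t(x,\cdot)\,Q$ is a probability law. The *planted ensemble* at level $t$ draws $X\sim\pi_{\rm ref}$ and then $Y\sim P_t^X$. Thus $Y$ has law $P_t:=Z_tQ$, and $X$ has conditional law $\pi_t^Y$. The *null ensemble* draws $Y\sim Q$.

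The energy is *symmetric* if a finite group $G$ acts transitively on $\mathcal X$, acts on instances preserving $Q$, and satisfies $W_t(gx,gy)=W_t(x,y)$ for all $t$.

We charge unit time for real arithmetic, for evaluating $W_t$, for drawing from $\pi_{\rm ref}$, $Q$ or $G$, and for applying a group element or the noise of Section 4.2. In our examples this hides a factor polynomial in $n$.

### 3.2 Generative models and overlap

A *model* consists of a generator that draws a state and a latent variable $(x,\omega)\sim q$, an encoder that draws $\omega\sim r(\cdot\mid x)$, and an evaluator for a density $\hat q$ satisfying

$$
q(x,\mathrm d\omega)=\hat q(x,\omega)\,r(\mathrm d\omega\mid x).
$$

Its *cost* is the largest running time of the three procedures.

An autoregressive model needs no latent variable. For a discretized diffusion, $\omega$ is the trajectory, $r$ is the forward noising chain, and $\hat q$ is a ratio of products of transition probabilities. This includes the tau-leaping sampler of IEDG.

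Write $\pi r$ for the law $\pi(x)r(\mathrm d\omega\mid x)$. The *overlap* of the model with $\pi$ is

$$
\operatorname{ov}(\pi,q):=1-\operatorname{TV}(\pi r,q)=\mathbb E_{\pi r}\min\{1,\hat q/\pi\}.
$$

The Bretagnolle–Huber inequality gives

$$
\operatorname{ov}(\pi,q)\ge\tfrac12\exp\bigl(-\min\{\operatorname{KL}(\pi r\Vert q),\operatorname{KL}(q\Vert\pi r)\}\bigr).\tag{3.1}
$$

Here $\operatorname{KL}(\pi r\Vert q)$ is the usual excess loss: the negative evidence lower bound minus the entropy of $\pi$.

### 3.3 Weak learning from exact samples

A *learner with budget $S$* receives an instance and $m\le S$ states. On every input it halts in time $S$ and returns a model of cost at most $S$. It is *$s$-weak at level $t$* if it has budget $e^s$ and

$$
\mathbb E\operatorname{ov}(\pi_t^Y,q)\ge e^{-s}
$$

when $Y\sim P_t$ and the states are i.i.d. from $\pi_t^Y$. By (3.1), this permits a KL error of order $s$ in either direction. In particular it permits severe mode collapse.

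## 4 Error-Correcting Annealing

### 4.1 Why reweighting and refitting is not enough

Fix an energy $E$ and its temperature path $\pi_\alpha\propto\pi_{\rm ref}e^{-\alpha E}$. Consider an idealized learner that returns $\pi_\alpha$ conditioned on having energy at least the lowest energy in its training set. On $m$ exact samples, exchangeability bounds its expected TV error by $1/(m+1)$.

Now place it in a loop that samples, reweights and refits. No state with energy below the minimum of the first buffer is ever generated. Suppose that some set $\{E\le e_*\}$ has target mass $1-o(1)$ and reference mass $e^{-\Omega(n)}$. Then the terminal error is $1-o(1)$ for every schedule and every subexponential buffer size. A black-box reduction therefore needs a way to regain lost mass.

### 4.2 Annealing the instance

For $\rho\in[0,1]$, define a noise kernel $\mathsf T_\rho$ on instances. For factor energies, it keeps each $y_j$ independently with probability $\rho$ and otherwise redraws it from $Q_j$. This is the uniform-replacement noise of IEDG, applied to the instance. For Gaussian energies, it returns $\rho y+\sqrt{1-\rho^2}\,\xi$ with $\xi\sim Q$. In both cases

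$$
Q\mathsf T_\rho=Q,\qquad P_t^x\mathsf T_\rho=P_{\rho t}^x.\tag{4.1}
$$

Fix a number of stages $K$. At stage $k\in\{1,\dots,K\}$ we write

$$
t=\frac kK,\qquad t'=\frac{k-1}K,\qquad\rho=1-\frac1k.
$$

The *stage experiment* draws $(X,Y)$ from the planted ensemble at level $t$, and then $Y'\sim\mathsf T_\rho(Y,\cdot)$. By (4.1), $(X,Y')$ is planted at level $t'$. Put

$$
\lambda:=\frac1{1+\log(BK)},\qquad a:=2BK.
$$

**Proposition 1 (Controlled increments).** *In the stage experiment,*

$$
\mathbb E\left[\left(\frac{\pi_t^Y(X)}{\pi_{t'}^{Y'}(X)}\right)^{\lambda/2}\right]\le e^{7V/K}.
$$

This plays the role of an effective-sample-size constraint. It holds across phase transitions.

### 4.3 Coverage amplification

**Proposition 2 (Reverse hypercontractivity).** *In the stage experiment, for every $x$ and all measurable $u,v$ with values in $[0,1]$,*

$$
\mathbb E[u(Y)v(Y')\mid X=x]\ge\bigl(P_t^x(u)\,P_{t'}^x(v)\bigr)^a.
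$$

This is a form of the inequalities of Borell (1982) and Mossel et al. (2013). We apply it with $v(y')$ equal to the probability that a model trained on $y'$ covers $x$. It then says that very few instances have noisy copies that almost never cover $x$.

### 4.4 Sampling with the mixture

Given models $q_1,\dots,q_R$, their *mixture* chooses $i$ uniformly, draws $(x,\omega_i)\sim q_i$, and draws each other $\omega_j$ from $r_j(\cdot\mid x)$. It is a model with encoder $\bigotimes_jr_j$ and density $R^{-1}\sum_i\hat q_i(x,\omega_i)$.

ECA consists of two mutually recursive procedures, stated in Appendix A.

- $\mathrm{Mix}_k(y)$ draws $R$ noisy copies of $y$, calls $\mathrm{Train}_{k-1}$ independently on each, and returns the mixture.
- $\mathrm{Train}_k(y)$ applies a random symmetry to $y$ and calls $\mathrm{Mix}_k$. It produces each training state by importance resampling from $N$ proposals, runs the learner, and undoes the symmetry. At the bottom, $\mathrm{Train}_0$ returns $\pi_{\rm ref}$.

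The final sample is obtained by importance resampling from $\mathrm{Mix}_K(y)$. The parameters are

$$
\eta=\frac{e^{-2s}}8,\quad R=\lceil\eta^{-2a-1}\rceil,\quad\Lambda=\Bigl(\frac{e^{7V/K}R}\eta\Bigr)^{2/\lambda},\quad\Gamma=\frac{\Lambda R}\eta,\quad N=\Bigl\lceil\frac\Gamma\eta\Bigr\rceil.\tag{4.2}
$$

## 5 Weak Learning and Stagewise Correction

**From weak coverage to one-stage sampling accuracy.** Let $f_k(x,y)$ be the probability that the model returned by $\mathrm{Train}_k(y)$ *covers* $x$, meaning that

$$
\hat q(x,\omega)\ge\eta\,\pi_{k/K}^y(x),\qquad\omega\sim r(\cdot\mid x).
$$

The invariant of ECA is

$$
\int f_k(x,y)\,P_{k/K}^x(\mathrm dy)\ge\eta\quad\text{for every }x.\tag{$\mathrm C_k$}
$$

For a model $q$, define its missed mass by $\operatorname{miss}(\pi,q):=(\pi r)\{\pi>\Gamma\hat q\}$.

**Proposition 3 (One-stage error correction).** *Assume $(\mathrm C_{k-1})$. Let $Y\sim P_t$, let $q=\mathrm{Mix}_k(Y)$, and let $\nu$ be the law of one importance-resampled state given $Y$ and $q$. Then*

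$$
\mathbb E\operatorname{miss}(\pi_t^Y,q)\le3\eta,\qquad\mathbb E\operatorname{TV}(\nu,\pi_t^Y)\le4\eta.
$$

*If the energy is symmetric and the learner is $s$-weak at level $t$, then $(\mathrm C_k)$ holds.*

**Stagewise propagation.** The same $\eta$ appears in the hypothesis and the conclusion, so no error accumulates.

**Theorem 1 (Weak learning implies data-free sampling).** *Consider a symmetric factor or Gaussian energy. Let $1\le s\le V$ and $K=\lceil(V/s)^{1/3}\rceil$. Suppose there is an $s$-weak learner at each level $k/K$ with $1\le k<K$. Put*

$$
L:=C_B\,s^{1/3}V^{2/3}\log(2V/s),
$$

*where $C_B$ depends only on $B$. Given only $Y\sim P_1$, ECA runs in time $e^L$ and draws a state whose law $\nu$ satisfies*

$$
\mathbb E\operatorname{TV}(\nu,\pi_1^Y)\le e^{-2s}.
$$

*It also returns a model of cost at most $e^L$ whose overlap with $\pi_1^Y$ is at least $e^{-L}$, with probability at least $1-e^{-2s}$.*

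The exponent balances two costs. The recursion tree has $\exp\{O(K^2s)\}$ nodes, and resampling at one node costs about $\exp\{V/K\}$.

**Equality of thresholds.** Consider a sequence of symmetric energies with $B=O(1)$ and $V=O(n)$, and fix either the planted or the null ensemble. Call a level:

- *learnable* if, for every $c>0$, some learner with budget $e^{cn}$ and exact samples reaches overlap $e^{-cn}$ with probability at least $1/2$, for all large $n$;
- *trainable* if the same is possible with no samples;
- *samplable* if, for every $c>0$, some algorithm with time $e^{cn}$ and no samples has expected TV error tending to zero.

For the null ensemble we assume that the quenched and annealed free energies agree. Since $\mathbb E_QZ_1=1$, this reads

$$
n^{-1}\log Z_1(Y)\to0\quad\text{in }Q\text{-probability}.\tag{5.1}
$$

**Corollary 1 (Equivalence of training with and without data).** *In the planted ensemble, and in the null ensemble under (5.1), the following are equivalent:*

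1. *every level $t<1$ is learnable;*
2. *every level $t\le1$ is trainable.*

*Either condition implies that every level $t\le1$ is samplable.*

**Generators without a likelihood.** ECA uses $\hat q$ to correct its training data. If the learner returns only a sampling program, a more accurate learner still beats exponential time.

**Theorem 2 (Implicit generators).** *Let $B=O(1)$ and $V=O(n)$. Allow any full-support reference $\pi_{\rm ref}$, and do not assume symmetry. Suppose there are a constant $b\ge1$ and an algorithm with the following property. Given $t,\varepsilon\in(0,1)$, an instance, and at most $(n/\varepsilon)^b$ states, it runs in time $(n/\varepsilon)^b$ and returns a sampling program with the same time bound. When $Y\sim P_t$ and the states are i.i.d. from $\pi_t^Y$, the law $\mu$ of this program satisfies $\mathbb E\operatorname{TV}(\mu,\pi_t^Y)\le\varepsilon$.*

*Then, given only $Y\sim P_1$, one can sample from $\pi_1^Y$ with expected TV error at most $1/n$ in time $\exp\{O(n\log\log n/\log n)\}$.*

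## 6 Applications

### 6.1 Spin glasses and spiked tensors

Take $\mathcal X=\{\pm1\}^n$ and

$$
h(x)=\beta\bigl(\gamma_p\,n^{-(p-1)/2}x^{\otimes p}\bigr)_{2\le p\le p_0},\qquad V=\beta^2n\sum_p\gamma_p^2.
$$

Sign changes give the symmetry. In the null ensemble, $\pi_t^y$ is the Ising mixed $p$-spin glass at inverse temperature $t\beta$. In the planted ensemble, it is the posterior of a spiked matrix or tensor model.

### 6.2 Constraint satisfaction, Potts models and Max-Cut

Take $M=O(n)$ i.i.d. constraints. Suppose that every fixed state violates a random constraint with the same probability $v_0\in(0,1)$, and set

$$
w_j(x,y_j)=\frac{\exp(-\beta\,\mathbf 1\{x\text{ violates }y_j\})}{1-v_0+v_0e^{-\beta}}.
$$

We may take $B=1/(1-v_0)$ and $V=BM$. Hard constraints, $\beta=\infty$, are allowed. The measure $\pi_t^y$ is the Gibbs measure of the same constraints at an inverse temperature that increases continuously from $0$ to $\beta$.

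Random SAT, NAE-SAT and XORSAT are symmetric under sign changes. For the Potts antiferromagnet, let $\mathcal X$ be the colorings with equal color classes and draw edges uniformly from $[n]^2$. Vertex permutations give the symmetry. With two colors this is the Max-Cut target of IEDG, on a sparse uniform random graph and restricted to bisections.

### 6.3 Thresholds and hardness of generative modeling

For any of these null models, let $\beta_c$ be the supremum of the $\beta$ for which (5.1) holds. For the spin glass, Potts, NAE-SAT and XORSAT models this is the condensation threshold (see Coja-Oghlan et al., 2018). For SAT we claim only the planted statement.

Let $\beta_{\rm data}$ be the supremum of the $\beta$ such that all smaller inverse temperatures are learnable. Define $\beta_{\rm free}$ in the same way with "trainable". Corollary 1 gives the unconditional identity

$$
\min\{\beta_{\rm data},\beta_c\}=\min\{\beta_{\rm free},\beta_c\}.
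$$

In planted ensembles the two thresholds agree without the cap $\beta_c$. The contrapositive of Corollary 1, together with (3.1), gives the next statement.

**Corollary 2 (Hard sampling forces extensive loss).** *In the setting of Corollary 1, suppose the target is not samplable. Then there are $t<1$ and $c>0$ with the following property. For every learner with budget $e^{cn}$ that is given the instance and exact samples, and for infinitely many $n$, with probability greater than $1/2$,*

$$
\operatorname{TV}(\pi_t^Yr,q)>1-e^{-cn},\qquad\min\{\operatorname{KL}(\pi_t^Yr\Vert q),\operatorname{KL}(q\Vert\pi_t^Yr)\}>cn-\log2.
$$

The hypothesis is unproved. It is widely expected in shattered phases, which can begin well before condensation (Achlioptas and Coja-Oghlan, 2008; Gamarnik et al., 2023). In a planted ensemble, a posterior sample and the planted state have the same joint law with the instance. The hypothesis therefore also follows from exponential hardness of finding a state of typical planted energy, as in decoding noisy XOR constraints.

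### 6.4 From expressivity to sampling

Let $\mathcal X=\{\pm1\}^n$. Let $\phi_d(y,x^{<d})$ be feature vectors of norm at most one, computable in time $e^{o(n)}$. One example is the rescaled list of all monomials up to a degree $o(n)$. Define

$$
q_\theta(x)=\prod_{d=1}^n\bigl(1+\exp\{-x^d\langle\theta,\phi_d(y,x^{<d})\rangle\}\bigr)^{-1}.
$$

**Corollary 3 (Existence of a fit suffices).** *In the setting of Corollary 1, suppose that for every $t<1$ and $c>0$, with probability tending to one, some $\theta$ satisfies $\|\theta\|\le e^{cn}$ and $\operatorname{KL}(\pi_t^Y\Vert q_\theta)\le cn$. Then the target is samplable.*

The parameter $\theta$ may depend arbitrarily on the instance, and its dimension may be far too large for exhaustive search.

## 7 Conclusion

Noising the instance turns a very weak learner into a source of nearly exact training data for the next stage. As a result, perfect samples do not move the onset of exponential hardness for likelihood-based models of symmetric planted problems, or of their unplanted counterparts below condensation.

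ECA is a reduction and is too costly to be a practical sampler. It uses a learner for the whole random ensemble, so it does not apply to one fixed energy such as the lattice ferromagnet. We do not know whether the exponent $2/3$ is optimal, or whether the equivalence extends to unplanted instances beyond condensation.

## A Algorithms

Every call uses fresh randomness. No procedure evaluates a partition function.

**Algorithm 1: $\mathrm{Mix}_k(y)$, for $1\le k\le K$.**

1. Draw $y^{(1)},\dots,y^{(R)}$ independently from $\mathsf T_{1-1/k}(y,\cdot)$.
2. Set $q_i\gets\mathrm{Train}_{k-1}(y^{(i)})$ for each $i$.
3. Return the mixture of $q_1,\dots,q_R$.

**Algorithm 2: $\mathrm{Train}_k(y)$, for $0\le k<K$.**

1. If $k=0$, return the model $\pi_{\rm ref}$ with no latent variable.
2. Draw $g$ uniformly from $G$ and set $\bar q\gets\mathrm{Mix}_k(gy)$.
3. Produce the learner's $m$ training states by independent calls to $\mathrm{Resample}_k(gy,\bar q)$.
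4. Run the level-$k/K$ learner on $gy$ and these states, obtaining $(q,r,\hat q)$.
5. Return the model that draws $(x,\omega)\sim q$ and outputs $(g^{-1}x,\omega)$. At a state $x$, its encoder is $r(\cdot\mid gx)$ and its density is $\hat q(gx,\omega)$.

**Algorithm 3: $\mathrm{Resample}_k(y,q)$.**

1. Draw $(x_i,\omega_i)\sim q$ independently for $i\le N$.
2. Return $x_i$ with probability proportional to $W_{k/K}(x_i,y)/\hat q(x_i,\omega_i)$. If all weights vanish, return $x_1$.

On input $y$, ECA computes $q=\mathrm{Mix}_K(y)$ and returns $q$ and $\mathrm{Resample}_K(y,q)$.

## B Complete Proofs

Sections B.1–B.3 establish three estimates that use neither symmetry nor uniformity of $\pi_{\rm ref}$. Sections B.4–B.5 prove the main theorem, and Sections B.6–B.7 prove the remaining results.

### B.1 Importance resampling

The following is a standard use of Jensen's inequality.

**Lemma 1.** *Let $\mu$ and $\Pi$ be probability laws, and let $\varphi\ge0$ be $\mu$-integrable. Draw $N$ independent points from $\mu$ and select one with probability proportional to $\varphi$, arbitrarily if all weights vanish. The law $\nu$ of the selected point satisfies*

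$$
\operatorname{TV}(\nu,\Pi)\le\|\varphi\mu-\Pi\|_1+\mathbb E_\Pi\min\{1,\varphi/N\}.
$$

*Proof.* Let $\Delta_+$ and $\Delta_-$ be the masses of the positive and negative parts of $\varphi\mu-\Pi$, so that $\mu(\varphi)\le1+\Delta_+$. By exchangeability and Jensen's inequality, on $\{\varphi>0\}$,

$$
\nu(\mathrm d\xi)\ge N\mu(\mathrm d\xi)\,\mathbb E\frac{\varphi(\xi)}{\varphi(\xi)+\sum_{i=2}^N\varphi(\xi_i)}\ge\frac{\varphi(\xi)\mu(\mathrm d\xi)}{1+\Delta_++\varphi(\xi)/N}.
$$

Hence both $\nu$ and $\Pi$ dominate the measure $\min\{\varphi\mu,\Pi\}/(1+\Delta_++\varphi/N)$. Since $1/(1+u+v)\ge1-u-\min\{1,v\}$ for $u,v\ge0$, this measure has mass at least $1-\Delta_--\Delta_+-\mathbb E_\Pi\min\{1,\varphi/N\}$. ∎

For Algorithm 3, take $\mu=q$ and $\Pi=\pi r$. Let $\varphi=\pi/\hat q$ where $\hat q>0$, and $\varphi=0$ elsewhere. Then $\|\varphi\mu-\Pi\|_1=\Pi\{\hat q=0\}$, and the returned state satisfies

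$$
\operatorname{TV}(\nu,\pi)\le\operatorname{miss}(\pi,q)+\Gamma/N.\tag{B.1}
$$

### B.2 Controlled increments

*Proof of Proposition 1.* Let $U=W_t(X,Y)/W_{t'}(X,Y')$. The denominator is positive because $t'<1$. We first show that, for every $x$,

$$
\mathbb E[U^\lambda\mid X=x]\le e^{14V/K}.\tag{B.2}
$$

*Gaussian energies.* Given $X=x$, the variable $\log U$ is Gaussian with variance $\sigma^2=(t^2-t'^2)\|h(x)\|^2\le2V/K$ and mean $\sigma^2/2$. Thus $\mathbb EU^\lambda\le(\mathbb EU)^\lambda\le e^{2V/K}$.

*Factor energies.* The expectation factorizes over $j$. Fix $j$, and write $\xi=w_j(x,\cdot)-1$ and $v_j=\mathbb E_{Q_j}\xi^2$. Let $\mathbb E_0$ denote expectation when $y_j\sim Q_j$ and $y_j'$ is its noisy copy. Put

$$
A=1+t\xi(y_j),\qquad A'=1+t'\xi(y_j'),\qquad\Phi=A(A/A')^\lambda-A-\lambda(A-A').
$$

Since $\mathbb E_0A=\mathbb E_0A'=1$, the $j$th factor of the expectation in (B.2) is $1+\mathbb E_0\Phi$.

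We have $0\le A\le B$ and $A'\ge1/K$, so $(A/A')^\lambda\le e$. Also $z^\lambda\le1+\lambda(z-1)$ for $z\ge0$. These two facts give

$$
\Phi\le(e-1)A+A'\qquad\text{and}\qquad\Phi\le(A-A')^2/A'.
$$

If the coordinate is kept, then $A-A'=\xi/K$. The second bound shows that the conditional mean of $\Phi$ is at most $v_j/K$.

If it is redrawn, then $A$ and $A'$ are independent. The event $\{A'\ge1/2\}$ contributes at most $2(t^2+t'^2)v_j\le4t^2v_j$ to the conditional mean. The event $\{A'<1/2\}$ has probability at most $4t^2v_j$ by Chebyshev's inequality. On it, the first bound gives a mean of at most $e-1/2<9/4$. So the conditional mean of $\Phi$ is at most $13t^2v_j$.

Redrawing has probability $1/k$, and $t^2/k\le1/K$. Hence $\mathbb E_0\Phi\le14v_j/K$. Multiplying over $j$ proves (B.2).

*Normalizers.* The ratio in the proposition equals $U\,Z_{t'}(Y')/Z_t(Y)$. Since $Y\sim Z_tQ$ and $Q\mathsf T_\rho=Q$,

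$$
\mathbb E\frac{Z_{t'}(Y')}{Z_t(Y)}\le\iint Z_{t'}(y')\,\mathsf T_\rho(y,\mathrm dy')\,Q(\mathrm dy)=1.
$$

The $\lambda$th moment of this quotient is therefore at most one. Cauchy–Schwarz and (B.2) complete the proof. ∎

### B.3 Reverse hypercontractivity

The next lemma is a version of a result of Mossel et al. (2013). We give a direct proof.

**Lemma 2.** *Let $a\ge2$. Let $\gamma$ be a coupling of $\mu$ and $\nu$ with $\gamma\ge(2/a)\,\mu\otimes\nu$. For all bounded $u,v\ge0$,*

$$
\mathbb E_\gamma\bigl[(u(Y)v(Y'))^a\bigr]\ge\bigl(\mu(u)\nu(v)\bigr)^a.\tag{B.3}
$$

*The same inequality holds for any finite product of such couplings.*

*Proof.* Put $\psi(z)=z^a-1-a(z-1)\ge0$ and $c=(2a-1)/(a-1)^2$. We claim that, for numbers $u,v\ge0$,

$$
(uv)^a\ge1+a(u-1)+a(v-1)-c\,[\psi(u)+\psi(v)].\tag{B.4}
$$

If $u,v\le1$, this follows from $(uv)^a\ge1+a(uv-1)$ and $(u-1)(v-1)\ge0$. Otherwise assume $u\ge1$, by symmetry. The minimum of $(uv)^a-av$ over $v\ge0$ is $-(a-1)u^{-a/(a-1)}$. Therefore

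$$
(uv)^a-1-a(u-1)-a(v-1)\ge-\chi(u),
$$

where $\chi(u):=(a-1)(u^{-a/(a-1)}-1)+a(u-1)$. Both $\chi$ and $\psi$ vanish at $1$, together with their first derivatives. For $u\ge1$,

$$
\chi''(u)\le\frac{a(2a-1)}{a-1}=c\,a(a-1)\le c\,\psi''(u).
$$

So $\chi\le c\psi$ on $[1,\infty)$, which proves (B.4).

For (B.3), we may assume that both means are positive and normalize them to one. Let $\Psi=\mu(\psi(u))+\nu(\psi(v))$. Write $\gamma=\kappa\,\mu\otimes\nu+(1-\kappa)\gamma_0$, where $\kappa=2/a$ and $\gamma_0$ is another coupling of $\mu$ and $\nu$.

Under $\mu\otimes\nu$, the mean of $(uv)^a$ is $(1+\mu(\psi(u)))(1+\nu(\psi(v)))\ge1+\Psi$. Under $\gamma_0$, it is at least $1-c\Psi$ by (B.4). Finally, $(1-\kappa)c\le\kappa$, because $(a-2)(2a-1)\le2(a-1)^2$. This proves (B.3).

For a product, apply (B.3) to the last coordinate pair with the others fixed. This replaces $u$ and $v$ by their averages over that coordinate. Induction finishes the proof. ∎

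*Proof of Proposition 2.* Condition on $X=x$. Since $uv\ge(uv)^a$ for $[0,1]$-valued functions, it suffices to verify (B.3) for the law of $(Y,Y')$.

For factor energies, the coordinate pairs are independent. Let the $j$th pair have law $\gamma$ and marginals $\mu,\nu$. Since $\nu\le BQ_j$,

$$
\gamma\ge\frac1k\,\mu\otimes Q_j\ge\frac1{BK}\,\mu\otimes\nu=\frac2a\,\mu\otimes\nu,
$$

and Lemma 2 applies.

For Gaussian energies, $\xi=Y-th(x)$ and $\xi'=Y'-t'h(x)$ are $\rho$-correlated standard Gaussian vectors. Borell's inequality (1982), in its two-function form, states that

$$
\mathbb E[F(\xi)H(\xi')]\ge\bigl(\mathbb EF(\xi)^p\;\mathbb EH(\xi')^p\bigr)^{1/p}
$$

for $F,H\ge0$ and $0<p\le1-\rho$. Take $p=1/a\le1/k$, and let $F,H$ be the translates of $u^a,v^a$. ∎

### B.4 One-stage error correction

*Proof of Proposition 3.* Draw $(X,Y)$ from the planted ensemble at level $t$. Run $\mathrm{Mix}_k(Y)$, obtaining instances $Y^{(i)}$ and models $q_i$. Then draw $\omega_i\sim r_i(\cdot\mid X)$ independently. The algorithm sees only $Y$, so $X$ has law $\pi_t^Y$ given $Y$ and all the models. Consequently,

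$$
\mathbb E\operatorname{miss}(\pi_t^Y,q)=\mathbb P\Bigl\{\pi_t^Y(X)>\frac\Gamma R\sum_i\hat q_i(X,\omega_i)\Bigr\}.\tag{B.5}
$$

*Step 1: some model covers $X$.* Given $(X,Y)=(x,y)$, the triples $(Y^{(i)},q_i,\omega_i)$ are i.i.d. Each covers $x$ with probability

$$
F(x,y)=\int f_{k-1}(x,y')\,\mathsf T_\rho(y,\mathrm dy').
$$

Let $D_x=\{y:F(x,y)<\eta^{2a}\}$. Apply Proposition 2 with $u=\mathbf 1_{D_x}$ and $v=f_{k-1}(x,\cdot)$. By $(\mathrm C_{k-1})$,

$$
\eta^{2a}\ge\int_{D_x}F(x,y)\,P_t^x(\mathrm dy)\ge\bigl(P_t^x(D_x)\,\eta\bigr)^a.
$$

Hence $P_t^x(D_x)\le\eta$. For $y\notin D_x$, the probability that no model covers $x$ is at most $\exp(-R\eta^{2a})\le e^{-1/\eta}\le\eta$. So with probability at least $1-2\eta$,

$$
\hat q_i(X,\omega_i)\ge\eta\,\pi_{t'}^{Y^{(i)}}(X)\quad\text{for some }i.\tag{B.6}
$$

*Step 2: every increment is controlled.* Each $(X,Y,Y^{(i)})$ follows the stage experiment. By Proposition 1, Markov's inequality and a union bound,

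$$
\pi_t^Y(X)\le\Lambda\,\pi_{t'}^{Y^{(i)}}(X)\quad\text{for all }i,\tag{B.7}
$$

except with probability at most $Re^{7V/K}\Lambda^{-\lambda/2}=\eta$.

Since $\Gamma/R=\Lambda/\eta$, statements (B.6) and (B.7) together exclude the event in (B.5). The expected missed mass is thus at most $3\eta$. By (B.1) and $\Gamma/N\le\eta$, the expected TV error is at most $4\eta$.

*Step 3: the learner still succeeds.* First consider Algorithm 2 with $g$ fixed to the identity and input $Y\sim P_t$. Call its output $q^\circ$ and its coverage probability $f^\circ(x,y)$. Given $Y$ and the mixture, the training set has law $\nu^{\otimes m}$, which is within $m\operatorname{TV}(\nu,\pi_t^Y)$ of $(\pi_t^Y)^{\otimes m}$. Overlap lies in $[0,1]$, so

$$
\mathbb E\operatorname{ov}(\pi_t^Y,q^\circ)\ge e^{-s}-4\eta e^s=\tfrac12e^{-s}.
$$

Because $\min\{1,z\}\le\eta+\mathbf 1\{z\ge\eta\}$, it follows that

$$
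\mathbb Ef^\circ(X,Y)\ge\tfrac12e^{-s}-\eta\ge\eta.
$$

*Step 4: symmetrization.* We have $\pi_t^{gy}(gx)=\pi_t^y(x)$, so $f_k(x,y)=\mathbb E_gf^\circ(gx,gy)$. The map $y\mapsto gy$ sends $P_t^x$ to $P_t^{gx}$, and $gx$ is uniform by transitivity. Therefore, for every $x$,

$$
\int f_k(x,y)\,P_t^x(\mathrm dy)=\mathbb Ef^\circ(X,Y)\ge\eta.\qquad\blacksquare
$$

### B.5 Multistage correction and running time

*Proof of Theorem 1.* Condition $(\mathrm C_0)$ holds because $f_0\equiv1$. Proposition 3 gives $(\mathrm C_k)$ for all $k<K$ by induction.

At $k=K$, its first part needs no learner and gives expected TV error at most $4\eta\le e^{-2s}$. By Markov's inequality, the missed mass is at most $1/2$ except with probability $6\eta\le e^{-2s}$. On that event the overlap is at least $1/(2\Gamma)$.

The recursion makes at most $KR^K$ calls to Algorithm 2. A mixture has cost $O(Re^s)$, because its components are outputs of the learner or copies of $\pi_{\rm ref}$. Excluding recursive calls, each call to Algorithm 2 therefore takes time $O(NRe^{2s})$. The total time is $O(KR^{K+1}Ne^{2s})$.

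With constants depending only on $B$, (4.2) gives

$$
\log R=O(Ks),\qquad\log\Gamma\le\log N=O\bigl((V/K+Ks)\log(2K)\bigr).
$$

Our choice of $K$ satisfies $K^2s\le4s^{1/3}V^{2/3}$ and $V/K\le s^{1/3}V^{2/3}$. For $C_B$ large enough, the running time, the model cost and $2\Gamma$ are all at most $e^L$. ∎

### B.6 Thresholds and expressivity

*Proof of Corollary 1.* Statement 2 clearly implies statement 1. Assume statement 1, and enlarge $V$ so that $V=Cn$.

We first check that (5.1) passes to lower levels. Let $Y\sim Q$ and $Y'\sim\mathsf T_t(Y,\cdot)$. By (4.1), $Z_t(Y')=\mathbb E[Z_1(Y)\mid Y']$. If $Z_t(Y')<\theta/2$, then $\mathbb P(Z_1(Y)<\theta\mid Y')>1/2$. Thus

$$
Q(Z_t<\theta/2)\le2\,Q(Z_1<\theta)\qquad(\theta>0).
$$

The upper tail is controlled by $\mathbb E_QZ_t=1$. So (5.1) holds at every level.

The path up to any level $t$ is itself a path of the form in Section 3.1: replace $w_j$ by $1-t+tw_j$, or $h$ by $th$. It therefore suffices to treat the target level $1$.

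Fix a small $c>0$ and put $s=3cn$. Then $K$ does not depend on $n$, so only finitely many learners are needed. In the planted ensemble, the learners with budget $e^{cn}$ from statement 1 are $s$-weak for large $n$. In the null ensemble, $P_t=Z_tQ$ shows that their expected overlap on planted instances is at least

$$
e^{-cn}\cdot e^{-cn}\Bigl(\tfrac12-Q(Z_t<e^{-cn})\Bigr)\ge e^{-3cn}
$$

for large $n$. In both cases Theorem 1 applies, with $L=O(c^{1/3}\log(1/c))\,n$. The coefficient of $n$ tends to zero with $c$. This proves the planted statement.

For the null statement, let $\delta(y)\in[0,1]$ be either the conditional expected TV error or the conditional probability that the overlap is below $e^{-L}$. Then

$$
\mathbb E_Q\delta\le Q(Z_1<e^{-cn})+e^{cn}\,\mathbb E_{P_1}\delta\le o(1)+e^{-5cn}.\qquad\blacksquare
$$

*Proof of Corollary 3.* The loss $-\log q_\theta(x)$ is convex and $n$-Lipschitz in $\theta$. For such a loss, averaged projected stochastic gradient descent with $m$ samples, on a ball of radius $D$, has expected risk within $Dn/\sqrt m$ of the minimum over that ball (Shalev-Shwartz and Ben-David, 2014, Chapter 14).

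Take $D=e^{cn}$ and $m=\lceil n^2e^{2cn}\rceil$. By Markov's inequality, the output satisfies $\operatorname{KL}(\pi_t^Y\Vert q_\theta)\le cn+4$ with probability at least $3/4-o(1)$. The budget is $e^{2cn+o(n)}$. Since $c$ is arbitrary, (3.1) shows that every level $t<1$ is learnable. Corollary 1 applies. ∎

### B.7 Generators without a likelihood

*Proof of Theorem 2.* Take $n$ large, and put

$$
c=2b+3,\qquad K=\Bigl\lfloor\frac{\log n}{2\log c}\Bigr\rfloor,\qquad\varepsilon_K=\frac1n,\qquad\varepsilon_{k-1}=\varepsilon_k^{\,c}.
$$

Then $\log(1/\varepsilon_0)\le\sqrt n\log n$. The learner's budget at accuracy $\varepsilon_k$ is at most $\varepsilon_k^{-2b}$. Set $N=\lceil(e^{7V/K}/\varepsilon_0)^{2/\lambda}\rceil$.

Draw a single chain of instances, with $Y_K=Y$ and $Y_{k-1}\sim\mathsf T_{1-1/k}(Y_k,\cdot)$. Write $p_k=\pi_{k/K}^{Y_k}$, and start from $\mu_0=\pi_{\rm ref}$. At stage $k$, let $\nu_k$ be the law obtained by resampling $N$ draws from $\mu_{k-1}$ with weights $\varphi_k=p_k/p_{k-1}$. These weights are computable up to a constant. For $k<K$, obtain $\mu_k$ by running the learner at accuracy $\varepsilon_k$ on $Y_k$ and independent draws from $\nu_k$. The output is a draw from $\nu_K$.

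We show by induction that $\mathbb E\operatorname{TV}(\mu_k,p_k)\le2\varepsilon_k$ for $k<K$. This is trivial at $k=0$.

The planted state, $Y_k$, $Y_{k-1}$ and $\mu_{k-1}$ form a Markov chain. Posterior probabilities obey the tower property, so $\mathbb E[\varphi_k(x)\mid Y_{k-1},\mu_{k-1}]=1$ for every $x$. Hence

$$
\mathbb E\|\varphi_k\mu_{k-1}-p_k\|_1=\mathbb E\sum_x\varphi_k(x)\,|\mu_{k-1}(x)-p_{k-1}(x)|=2\,\mathbb E\operatorname{TV}(\mu_{k-1},p_{k-1})\le4\varepsilon_{k-1}.
$$

By Proposition 1 and $\min\{1,z\}\le z^{\lambda/2}$,

$$
\mathbb E\,\mathbb E_{p_k}\min\{1,\varphi_k/N\}\le e^{7V/K}N^{-\lambda/2}\le\varepsilon_0.
$$

Lemma 1 gives $\mathbb E\operatorname{TV}(\nu_k,p_k)\le5\varepsilon_{k-1}$. For $k<K$, comparing the training set with exact samples yields

$$
\mathbb E\operatorname{TV}(\mu_k,p_k)\le\varepsilon_k+5\varepsilon_k^{-2b}\varepsilon_{k-1}=\varepsilon_k+5\varepsilon_k^3\le2\varepsilon_k.
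$$

This closes the induction. The final error is at most $5\varepsilon_{K-1}\le1/n$. The running time is $O(KN\varepsilon_0^{-4b})$, and its logarithm is

$$
O\bigl((n/K+\sqrt n\log n)\log K\bigr)=O\Bigl(\frac{n\log\log n}{\log n}\Bigr).\qquad\blacksquare
$$
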